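\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bV}{\mathbf{V}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\mech}[1]{\widetilde{#1}}

\title{A Short Proof that Agents Can Be Discovered}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kenton et al.\ showed that the decisions, utilities and agents of a causal game can be recovered by intervening on its mechanisms. Their proof treats each kind of label separately, and ends with an exact description of the terminal edges found by their algorithm. We give a shorter proof, under the same assumptions, which only bounds the set of terminal edges from above and below. One lemma handles both of the algorithm's tests, and all the labels are read off from the two bounds at once. A four-node example shows that the exact description is false in general, and that the game graph does not determine the terminal edges.
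\end{abstract}

\section{Introduction}

Why should experiments on a system reveal the agents inside it? \citet{kenton2022} propose to change the mechanism of one variable and watch whether the mechanism of another responds. They repeat this with each of the two variables cut off from its children, and call the response \emph{terminal} if it survives cutting the variable that was changed, but not cutting the variable that responded. Their main result, Theorem~1, states that under five assumptions this procedure recovers the game graph.\footnote{All numbering, and all comments on their proofs, refer to the arXiv version of August 2022.}

Our first contribution is a simpler proof of this theorem (Section~\ref{sec:main}). It rests on two observations. First, the two tests work for the same reason: the mechanism of a variable that has been cut off cannot matter to an agent, unless the variable is one of that agent's utilities. Second, there is no need to know which responses are terminal. It is enough that they include those which hold each agent together, and that each of them links a decision to a utility of its owner.

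Our second contribution is an example showing that the terminal responses cannot be read off the game graph (Section~\ref{sec:counter}). The last step of the original proof asserts that they can, so the new proof also removes an incorrect step.

\subsection{Example}

A gardener decides whether to water a plant, $D\in\{0,1\}$. This affects a cost $C\in\{-1,0\}$ and the moisture of the soil $X\in\{0,1\}$, and the moisture affects the harvest $U\in\{0,3\}$. The gardener maximises $C+U$.

Each experiment gives a table of expected utilities, with a row for each mechanism that we impose and a column for each choice of the gardener. A response is a change in the preferred column from one row to the other.

\begin{center}\small
\begin{tabular}[t]{lrr}
\multicolumn{3}{c}{(a) Cut $X$}\\
\multicolumn{3}{c}{$U=0$, $C=-D$}\\
\toprule
$D$ & $0$ & $1$\\ \midrule
$X=D$ & $0$ & $-1$\\
$X=1-D$ & $0$ & $-1$\\ \bottomrule
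\end{tabular}\qquad
\begin{tabular}[t]{lrr}
\multicolumn{3}{c}{(b) Cut $D$}\\
\multicolumn{3}{c}{$X=1$, $C=0$}\\
\toprule
$D$ & $0$ & $1$\\ \midrule
$U=3X$ & $3$ & $3$\\
$U=3(1-X)$ & $0$ & $0$\\ \bottomrule
\end{tabular}\qquad
\begin{tabular}[t]{lrr}
\multicolumn{3}{c}{(c) Cut $U$}\\
\multicolumn{3}{c}{$X=D$, $C=0$}\\
\toprule
$D$ & $0$ & $1$\\ \midrule
$U=3X$ & $0$ & $3$\\
$U=3(1-X)$ & $3$ & $0$\\ \bottomrule
\end{tabular}
\end{center}

In (a) the table does not depend on the row, and in (b) it does not depend on the column. In both cases the two rows have the same best columns, so a gardener who breaks ties consistently does not respond. In (c) the variable that is cut is a utility, and the best column changes. Lemma~\ref{lem:cut} is the general form of (a) and (b), and Lemma~\ref{lem:wire} is the general form of (c).

\subsection{Other Work on Discovering Agents}

The following work is closest to ours:
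\begin{itemize}
\item \emph{The theorem}: the statement, the algorithms and the assumptions are due to \citet{kenton2022}. Theirs is the only earlier proof that we know.
\item \emph{The framework}: mechanised causal games are due to \citet{hammond2023}, who build on the multi-agent influence diagrams of \citet{koller2003}.
\item \emph{Later accounts of agency}: \citet{macdermott2024} measure goal-directedness without mechanism variables, and \citet{jorgensen2026} study collective agents through abstractions of mechanised models.
\end{itemize}

We owe two ingredients to the original proof. The experiment in Lemma~\ref{lem:wire}, which copies a decision along a path and then inverts a utility, is theirs. They also argue, separately, that an agent is indifferent when its decision is cut, and that it ignores a cut variable which is nobody's utility. We replace these two arguments by one, which covers other agents' utilities as well, and we replace their case analysis by a pair of inclusions. None of their lemmas is used.

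\subsection{Outline}

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:main} states and proves the theorem. Examples follow in Section~\ref{sec:examples} and a discussion in Section~\ref{sec:discussion}. Appendix~\ref{app:code} matches our description of the algorithms to the original pseudocode.

\section{Background}\label{sec:background}

A \emph{game graph} is a finite directed acyclic graph whose nodes $\bV$, the \emph{object-level variables}, are divided into chance, decision and utility variables. Each variable has finitely many outcomes, which are real numbers in the case of a utility. We write $\Pa^V$ for the parents of $V$. An agent $A$ has a nonempty set of decisions $\bD^A$ and a set of utilities $\bU^A$, and seeks to maximise the expected sum of the latter. Every decision has exactly one owner, and every utility has at least one. Ownership is shown by colouring the nodes, and the names of the colours are immaterial.

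In a \emph{mechanised causal game}, each $V\in\bV$ has one more causal parent, its \emph{mechanism variable} $\mech V$. (So $V$ has at least two outcomes, since a variable with one outcome depends on nothing.) A value $m_V$ of $\mech V$ determines a conditional distribution $m_V(v\mid\pa^V)$, and is called a \emph{decision rule} if $V$ is a decision. Mechanism variables may depend on each other, but not on object-level variables. The exogenous noise terms are independent, so once all mechanisms are set,
\begin{equation}\label{eq:product}
P(\mathbf v)=\prod_{V\in\bV} m_V(v\mid \pa^V).
\end{equation}
Intervening on object-level variables fixes their values and deletes their factors from this product \citep{pearl2009}. A mechanism $m_V$ is \emph{structural} if $m_V(\cdot\mid\pa^V)$ is the same for all $\pa^V$. Constant mechanisms are an example.

A \emph{context} for a decision $D$ is an outcome of $\Pa^D$. The \emph{score} of a rule in a context is the owner's expected utility under that rule, conditional on the context. A context of probability zero may either be ignored or be entered by intervening on $\Pa^D$; our proof covers both conventions. A rule is \emph{optimal} if it has the highest score in every context.

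\section{Correctness of the Algorithms for Discovering Agents}\label{sec:main}

We first describe the algorithms and the assumptions, and then give the proof.

\subsection{Experiments and terminal pairs}

\begin{definition}[Experiment]
Let $V\ne W$ be object-level variables. An \emph{experiment on $(V,W)$} consists of two runs. Each run fixes every mechanism variable except $\mech V$, and the two runs agree except at $\mech W$. The experiment is \emph{positive} if the distribution of $\mech V$ differs between the runs. It \emph{cuts} a variable $Z$ if, in both runs, the mechanism of every child of $Z$ is fixed to a structural value.
\end{definition}

Since $\mech V$ is left free, an experiment on $(V,W)$ never cuts a parent of $V$.

\begin{definition}[Terminal pair]\label{def:terminal}
The pair $(V,W)$ is \emph{terminal} if some positive experiment on it cuts $W$, and no positive experiment on it cuts $V$. We write $T$ for the set of terminal pairs.
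\end{definition}

Kenton et al.\ draw such a pair as a terminal edge $\mech W\to\mech V$. Their two algorithms are as follows.
\begin{itemize}
\item \emph{Algorithm 1} draws an edge from one variable to another, at either level, if changing the first can change the distribution of the second while all remaining variables are fixed. It reports an error if some edge runs from the object level to a mechanism, or if some object-level variable does not have exactly one mechanism parent. It then computes $T$.
\item \emph{Algorithm 2} keeps the object-level nodes and edges. For each $(V,W)\in T$, it labels $V$ a decision and $W$ a utility. The other nodes are labelled as chance nodes. Labelled decisions and utilities get the same colour exactly when they are connected in $T$, viewed as an undirected graph.
\end{itemize}

\subsection{Assumptions}

\begin{definition}[Agent subgraph]
The \emph{subgraph of agent $A$} has nodes $\bD^A\cup\bU^A$. Its edge set $E^A$ consists of the pairs $(D,U)\in\bD^A\times\bU^A$ for which some directed path from $D$ to $U$ contains no other member of $\bU^A$.
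\end{definition}

The five assumptions are those of Kenton et al., in the same order.

\begin{assumption}\label{as:connected}
In the union of the agent subgraphs, every weakly connected component is the subgraph of some agent, and has both a decision and a utility among its nodes.
\end{assumption}

The component containing a decision can only be the subgraph of that decision's owner. So the agent subgraphs are connected, pairwise disjoint, and without isolated nodes.

\begin{assumption}\label{as:optimal}
Whichever mechanisms are intervened on, the agents choose the remaining decision rules optimally in all contexts (subgame perfection).
\end{assumption}

\begin{assumption}\label{as:ties}
Ties between optimal rules are broken by a fixed order.
\end{assumption}

Thus, in a run that leaves only a decision's mechanism free, the chosen rule is optimal and is determined by the set of optimal rules.

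\begin{assumption}\label{as:decision}
If $(V,W)$ is terminal, then $V$ is a decision.
\end{assumption}

\begin{assumption}\label{as:rich}
Each $\mech V$ can be set to any deterministic function of $\Pa^V$, constants included.
\end{assumption}

We will use three kinds of function. Name two outcomes of each variable \emph{low} and \emph{high}, with high the larger in the case of a utility. A variable can be held \emph{constant}. It can \emph{copy} a parent, by being high when the parent is high and low otherwise. Or it can \emph{negate} a parent, by being low when the parent is high and high otherwise.

\subsection{Recovering the game graph}

The first lemma says when an experiment must fail, and the second supplies one that succeeds. Both are stated under Assumptions~\ref{as:optimal}, \ref{as:ties} and~\ref{as:rich}.

\begin{lemma}[Cutting]\label{lem:cut}
Let $D\in\bD^A$ and $W\neq D$. If $Z\in\{D,W\}$ is not in $\bU^A$, then no positive experiment on $(D,W)$ cuts $Z$.
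\end{lemma}

\begin{proof}
Take either run of an experiment that cuts $Z$, and any rule for $D$. In \eqref{eq:product}, only the factor $m_Z$ depends on the value of $Z$, and summing over that value removes it. So the joint distribution of the other variables does not depend on $m_Z$, with or without an intervention on $\Pa^D$. These variables include $\bU^A$ and $\Pa^D$, so the scores do not depend on $m_Z$.

For $Z=W$, this says that each rule has the same scores in the two runs. For $Z=D$, it says that all rules tie in each run. Either way the runs have the same optimal rules, and $A$ chooses the same one in both.
\end{proof}

\begin{lemma}[Wiring]\label{lem:wire}
If $(D,U)\in E^A$, then some positive experiment on $(D,U)$ cuts $U$.
\end{lemma}

\begin{proof}
Take a directed path from $D$ to $U$ containing no other utility of $A$. In the first run, let each node of the path after $D$ copy its predecessor, and hold all nodes outside the path constant. In the second, let $U$ negate its predecessor instead.

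By acyclicity, the children of $U$ and the parents of $D$ lie outside the path. So $U$ is cut, and a single context has probability one. The other utilities of $A$ are constant, so an optimal rule makes $U$ high in that context. It therefore makes $D$ high with probability one in the first run, and with probability zero in the second.
\end{proof}

\begin{theorem}[Correctness of Algorithms 1 and 2; \citealp{kenton2022}]\label{thm:main}
For any mechanised causal game satisfying Assumptions~\ref{as:connected}--\ref{as:rich}, Algorithm~1 followed by Algorithm~2 returns its game graph, with the correct edges, node types and colouring.
\end{theorem}

\begin{proof}
\textbf{Edges.} With everything else fixed, $V$ has distribution $m_V(\cdot\mid\pa^V)$. So Algorithm~1 can only find edges into $V$ from $\mech V$ and $\Pa^V$. It finds them all, since $V$ can be set to two different constants or made to copy any parent. No mechanism depends on an object-level variable, so no error is reported.

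\textbf{Labels.} We claim that
\begin{equation}\label{eq:bounds}
\bigcup_A E^A\;\subseteq\;T\;\subseteq\;\bigcup_A \bD^A\times\bU^A .
\end{equation}
A pair $(D,U)\in E^A$ is terminal by Lemma~\ref{lem:wire} and by Lemma~\ref{lem:cut} with $Z=D$. Conversely, if $(V,W)$ is terminal, then $V$ lies in some $\bD^A$ by Assumption~\ref{as:decision}, and $W\in\bU^A$ by Lemma~\ref{lem:cut} with $Z=W$.

Now apply Assumption~\ref{as:connected}. By the left inclusion, every decision and utility occurs in $T$, and each agent's nodes are connected in $T$. By the right inclusion, each pair in $T$ consists of a decision and a utility of one agent. So Algorithm~2 labels exactly the true decisions and utilities, and its colour classes are the agents.
\end{proof}

\section{Examples}\label{sec:examples}

We look at a game in which the bounds \eqref{eq:bounds} coincide, and then at one in which they do not.

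\subsection{Actor and critic}

In the actor-critic game of \citet[Section~4.3]{kenton2022}, each of the two agents has one decision and one utility downstream of it. The two bounds are then equal, and $T$ consists of one pair for each agent. The critic's decision reaches the critic's utility only through the actor's utility, but this needs no special treatment. From the critic's point of view, both lemmas treat the actor's utility like a chance node.

\subsection{A utility downstream of another utility}\label{sec:counter}

Consider one agent $A$ with decisions $D_1,D_2$, utilities $U_1,U_2$, and edges
\[
D_1\to D_2\to U_1\to U_2,\qquad D_1\to U_2 .
\]
Let $D_1,D_2,U_1\in\{0,1\}$ and $U_2\in\{0,b\}$, where $b>0$. Each mechanism variable ranges over a finite set containing all deterministic functions. The utility mechanisms have no parents, and in the absence of interventions $U_1=D_2$ and $U_2=bD_1U_1$. The agent uses backward induction with fixed tie-breaking. The edge set
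\[
E^A=\{(D_1,U_1),\ (D_1,U_2),\ (D_2,U_1)\}
\]
connects all four nodes, and all five assumptions hold. The only pair left undecided by \eqref{eq:bounds} is $(D_2,U_2)$.

\textbf{For $b=2$, the pair is terminal.} Fix $D_1=0$ and $U_1=D_2$, and change $U_2$ from $2U_1$ to $2(1-U_1)$. The total utility changes from $3D_2$ to $2-D_2$, so the agent switches from $D_2=1$ to $D_2=0$. This positive experiment cuts $U_2$, which has no children. By Lemma~\ref{lem:cut}, no positive experiment cuts $D_2$.

\textbf{For $b=1/2$, it is not.} In any context, suppose that switching $D_2$ from $0$ to $1$ changes the probability of $U_1=1$ by $\delta$. Since $D_2$ affects $U_2$ only through $U_1$, the expectation of $U_2$ changes by at most $|\delta|/2$. The agent's preference is thus given by the sign of $\delta$, whatever the mechanism of $U_2$. No experiment on $(D_2,U_2)$ is positive.

Hence each bound in \eqref{eq:bounds} is attained on the same game graph. The colouring step of the original proof asserts that $T=\bigcup_A E^A$, as does part~2 of Lemma~3 in that paper, and this fails for $b=2$. Their Theorem~3, which reconstructs the terminal edges from the game graph, cannot hold as stated either. Both of our games meet its hypotheses, since only the decisions' mechanisms have incoming edges and each of these has a terminal one. Yet the games have the same graph and different terminal edges.

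\section{Discussion}\label{sec:discussion}

\subsection{What has been simplified}

After recovering the edges, the original proof argues five points in turn: every decision is found, no other node is called a decision, every utility is found, no other node is called a utility, and the colours are right. The last point revisits the first four in order to determine $T$. Here, all five are consequences of \eqref{eq:bounds}.

The upper bound is what makes this possible. It records who owns a utility at the moment the utility is identified, so the colouring needs no further reasoning about agents' behaviour. It also has no condition on paths, so we never have to show that a utility of the right agent fails a test. That is the part of the exact description which turns out to be false.

\subsection{The role of the first assumption}

The proof of \eqref{eq:bounds} does not use Assumption~\ref{as:connected}. Without that assumption, every node labelled as a decision or a utility is still labelled correctly. The algorithms may miss a node, split an agent, or merge agents that share a utility. The two failures exhibited by \citet[Section~4.6]{kenton2022} are of the first and third kinds.

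\subsection{Relationship to the influence diagram literature}

Both lemmas use familiar devices. Summing out a variable on which nothing depends is the removal of a barren node \citep{shachter1986}. Passing a value along a path is a standard way to prove a graphical criterion complete, as \citet{koller2003} do for strategic relevance. Nodes that stand for mechanisms appear in \citet{dawid2002}.

Koller and Milch require utilities to have no children. Under this restriction the exact description $T=\bigcup_A E^A$ is correct. Indeed, if $(D,U)\in\bD^A\times\bU^A$ is not in $E^A$, then $U$ is a childless non-descendant of $D$. Changing its mechanism shifts the scores of all rules in a context by the same amount, so no experiment on $(D,U)$ is positive. Theorem~\ref{thm:main} needs no such restriction.

\section{Conclusion}

We have proved the correctness theorem of \citet{kenton2022} from one marginalisation and one explicit experiment. Together these place the terminal pairs between two sets that yield the same decisions, utilities and agents. Where the terminal pairs lie between these sets can depend on the sizes of the utilities, but the game graph returned by the algorithms does not.

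\begin{thebibliography}{9}

\bibitem[Dawid(2002)]{dawid2002}
A.~P. Dawid. Influence diagrams for causal modelling and inference. \emph{International Statistical Review}, 70(2):161--189, 2002.

\bibitem[Hammond et~al.(2023)]{hammond2023}
L.~Hammond, J.~Fox, T.~Everitt, R.~Carey, A.~Abate, and M.~Wooldridge. Reasoning about causality in games. \emph{Artificial Intelligence}, 320:103919, 2023.

\bibitem[J{\o}rgensen et~al.(2026)]{jorgensen2026}
F.~H. J{\o}rgensen, S.~Weichwald, and L.~Hammond. Causal foundations of collective agency. arXiv:2605.00248, 2026.

\bibitem[Kenton et~al.(2022)]{kenton2022}
Z.~Kenton, R.~Kumar, S.~Farquhar, J.~Richens, M.~MacDermott, and T.~Everitt. Discovering agents. arXiv:2208.08345, 2022. Journal version: \emph{Artificial Intelligence}, 322:103963, 2023.

\bibitem[Koller and Milch(2003)]{koller2003}
D.~Koller and B.~Milch. Multi-agent influence diagrams for representing and solving games. \emph{Games and Economic Behavior}, 45(1):181--221, 2003.

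\bibitem[MacDermott et~al.(2024)]{macdermott2024}
M.~MacDermott, J.~Fox, F.~Belardinelli, and T.~Everitt. Measuring goal-directedness. In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2412.04758.

\bibitem[Pearl(2009)]{pearl2009}
J.~Pearl. \emph{Causality}. Cambridge University Press, second edition, 2009.

\bibitem[Shachter(1986)]{shachter1986}
R.~D. Shachter. Evaluating influence diagrams. \emph{Operations Research}, 34(6):871--882, 1986.

\end{thebibliography}

\appendix

\section{Correspondence with the Original Pseudocode}\label{app:code}

In Algorithm~1 of \citet{kenton2022}, Lines 1--6 find the edges and perform the error check. Line~8 then loops over the mechanism edges $\mech W\to\mech V$. As mechanisms do not depend on object-level variables, these are exactly the pairs $(V,W)$ that admit a positive experiment. Lines 10--13 mark the edge if a positive experiment cuts $W$, and Lines 14--17 unmark it if a positive experiment cuts $V$. The marked edges are therefore the terminal pairs of Definition~\ref{def:terminal}. These two tests implement the two conditions of their Definition~3, and give the meaning of ``terminal'' in Assumption~\ref{as:decision}.

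There are two boundary cases. If $V$ is a child of $W$, then Line~11 intervenes on $\mech V$ itself and sees no response. This agrees with our observation that no experiment on $(V,W)$ cuts $W$. If $W$ is a child of $V$, then Line~15 assigns $\mech W$ twice, once as a child's mechanism and once as the mechanism being varied. We require both of the compared values to be structural, since otherwise $V$ would not be cut. One could instead let the structural assignment override both values. The two runs would then coincide, and the proof would be unchanged.

Finally, their Definition~2 describes a structural mechanism by a conditional independence. We read this as holding for all values of the parents, in line with its stated purpose of stopping a child from responding to them.

\end{document}
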